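# Sharp bounds for the special shift splitting iteration method with variable shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Li left open the best choice of the shift in their special shift splitting (SS) method for the absolute value equation $Ax-|x|=b$. We determine how fast the method can be when a new positive shift is allowed at every step and the signs are taken from the current iterate. Let $A$ be symmetric with spectrum in $[\mu,L]$, where $\mu>1$ and $\kappa=L/\mu\ge2$. In the worst case over all dimensions, the number of steps needed to reduce the energy error by a factor $\varepsilon\le1/4$ has exact order $(\log\kappa+\frac1{\mu-1})\log\frac1\varepsilon$. For fixed $\mu$, it is asymptotic to $\frac2{\pi^2}\log\kappa\,\log\frac1\varepsilon$ as $\kappa\to\infty$ and $\varepsilon\to0$. The lower bound holds even for shifts chosen with full knowledge of the problem. If we assume only $A+A^T\succeq2\mu I$ and $\|A\|\le L$, with $\mu\ge2$ and $\kappa\ge5$, the exact order for the Euclidean error is $\kappa\log\frac1\varepsilon$. We also find exactly when the spectral radius theorem of Wu and Li for symmetric matrices extends to two alternating shifts.

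**Keywords:** absolute value equation; shift splitting method; lower bound; Zolotarev problem

**Mathematics Subject Classification:** 65F10, 65H10, 90C30

## 1. Introduction

We study the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1.1}$$
with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ taken componentwise. It is equivalent to the linear complementarity problem, and it has a unique solution $x^*$ whenever $\sigma_{\min}(A)>1$ [1, 2].

Solvers for (1.1) include the generalized Newton method [3], the Picard method [4], a search direction method [5] and the SOR-like method [6], whose parameter is optimized in [7, 8]. Shift splitting methods for generalized AVEs appear in [9, 10]. A survey is given in [2].

Wu and Li [11] applied the shift splitting (SS) of [12] to a block form of (1.1). Their special SS method has the iteration matrix
$$M_\alpha=\begin{bmatrix}\alpha I+A&-I\\-D&2I\end{bmatrix}^{-1}\begin{bmatrix}\alpha I-A&I\\D&0\end{bmatrix},\qquad\alpha>0,\tag{1.2}$$
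where $D$ is a sign matrix, that is, a diagonal matrix with entries in $\{0,\pm1\}$. For symmetric $A\succ I$ they proved $\rho(M_\alpha)<1$ for all $\alpha$, and they asked how $\alpha$ should be chosen. Since $D$ changes along the iteration, such a spectral bound does not by itself prove global convergence; compare [7, Remark 3.1].

For the linear system $Ax=b$, SS steps with shifts $\alpha_j$ multiply the error by $\prod_j(\alpha_jI+A)^{-1}(\alpha_jI-A)$. For positive definite symmetric $A$, minimizing this product is Zolotarev's problem, which is familiar from the alternating direction implicit (ADI) method [13–15]. That theory needs commuting factors. Pearcy [16] obtained convergence of noncommutative ADI by using monotone cycles of shifts. For the AVE, $D$ both fails to commute with $A$ and depends on the iterate.

We prove that, for symmetric $A\succ I$, no sequence of positive shifts makes the special SS method faster than the Zolotarev rate in the worst case. A second obstruction appears when $\lambda_{\min}(A)$ is close to $1$. We then construct a globally convergent cycle of shifts that matches both bounds in order. To our knowledge, these are the first such bounds for this method with variable shifts. They answer the question of [11] in the worst-case sense, without requiring the shift to be constant.

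Section 2 proves these results and then treats two alternating shifts and nonsymmetric matrices. Section 3 contains two examples, and Section 4 concludes.

## 2. The special SS iteration method with variable shifts

**The variable-shift special SS method:** Choose $x_0,y_0\in\mathbb R^n$ and shifts $\alpha_k>0$. For $k=0,1,\dots$, put $D_k=\operatorname{diag}(\operatorname{sign}(x_k))$ and solve
$$\begin{bmatrix}\alpha_kI+A&-I\\-D_k&2I\end{bmatrix}\begin{bmatrix}x_{k+1}\\y_{k+1}\end{bmatrix}=\begin{bmatrix}\alpha_kI-A&I\\D_k&0\end{bmatrix}\begin{bmatrix}x_k\\y_k\end{bmatrix}+2\begin{bmatrix}b\\0\end{bmatrix}.\tag{2.1}$$

The point at which the signs are evaluated is not specified in [11]. Our choice makes each step a linear system, in agreement with the LU implementation there. Our lower-bound examples stay in one open orthant, so they also apply if the signs are evaluated at $x_{k+1}$.

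Let $\|\cdot\|$ be the Euclidean norm, and write
$$e_k=x_k-x^*,\quad d_k=x_{k+1}-x_k,\quad g_k=y_k-|x_k|,\quad F_k=Ax_k-|x_k|-b.$$
Then (2.1) is equivalent to
$$(\alpha_kI+A-\tfrac12D_k)d_k=g_k-2F_k,\qquad y_{k+1}=|x_k|+\tfrac12D_kd_k.\tag{2.2}$$
In particular, it is well defined when $A+A^T\succ2I$.

Let $\mu>1$, $\delta=\mu-1$ and $\kappa=L/\mu\ge2$. Denote by $\mathcal A(\mu,L)$ the set of symmetric matrices, of any order, with spectrum in $[\mu,L]$. For such matrices we use, as in [5], the function $f(x)=x^TAx-x^T|x|-2b^Tx$. The derivative of $t|t|$ is $2$-Lipschitz, so
$$\big|f(x+h)-f(x)-2(Ax-|x|-b)^Th-h^TAh\big|\le\|h\|^2.\tag{2.3}$$
Hence $x^*$ minimizes $f$. Define the *energy error* by $E_k=\sqrt{f(x_k)-f(x^*)}$. Applying (2.3) at $x^*$, and minimizing its two bounds over $h$ at $x_k$, gives
$$\begin{aligned}e_k^T(A-I)e_k&\le E_k^2\le e_k^T(A+I)e_k,\\ F_k^T(A+I)^{-1}F_k&\le E_k^2\le F_k^T(A-I)^{-1}F_k.\end{aligned}\tag{2.4}$$

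Let $\mathsf K$ be the complete elliptic integral of the first kind as a function of the modulus. Put
$$\varsigma=\sqrt{1-\kappa^{-2}},\qquad\tau=\frac{\mathsf K(\varsigma)}{\pi\mathsf K(1/\kappa)}.$$
The standard bounds for the Grötzsch ring function give
$$\frac2{\pi^2}\log\kappa<\tau<\frac2{\pi^2}\log(4\kappa).\tag{2.5}$$

We need four lemmas, of which the first two are known.

**Lemma 2.1.** [11, Theorem 2.1] *If $A\succ I$ is symmetric and $D$ is a fixed sign matrix, then $\rho(M_\alpha)<1$ for all $\alpha>0$.*

**Lemma 2.2.** *Let $\ell>0$.*

(a) [13], [14, Corollary 3.2] *The Zolotarev shifts $\alpha_j=\kappa\ell\operatorname{dn}\big(\frac{2j+1}{2m}\mathsf K(\varsigma),\varsigma\big)$, $0\le j<m$, decrease, lie in $[\ell,\kappa\ell]$, and satisfy*
$$\max_{\ell\le a\le\kappa\ell}\ \prod_{j<m}\Big|\frac{\alpha_j-a}{\alpha_j+a}\Big|\le2e^{-m/\tau}.$$

(b) [15, 17] *The Green equilibrium measure $\nu$ of $[\ell,\kappa\ell]$ in the right half-plane is a probability measure such that*
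$$\int\log\Big|\frac{p+\zeta}{p-\zeta}\Big|\,d\nu(p)\le\frac1\tau\qquad\text{for all }\zeta\in\mathbb C.$$

Suppose that $x^*$ and the iterates are positive and that $y_0=x_0$. Then $y_k-x^*=(e_k+e_{k-1})/2$, with $e_{-1}=e_0$. Substitution in (2.1) gives $e_k=R_k(A-I)e_0$, where $R_{-1}=R_0=1$ and
$$(\alpha_k+\tfrac12+w)R_{k+1}(w)=(\alpha_k-w)R_k(w)+\tfrac12R_{k-1}(w).\tag{2.6}$$
The last term prevents $R_k$ from being a product of ADI factors. Part (c) of the next lemma compares it with such a product.

**Lemma 2.3.** *For arbitrary positive shifts, the following hold.*

(a) *$R_k(0)=1$, and $|R_k(w)|\le1$ for $w\ge0$.*

(b) *$|R_k(w)|\le\big(\frac{1+2|w|}{1-2|w|}\big)^k$ for complex $w$ with $|w|<\frac12$.*

(c) *There is a real polynomial $P_k$ of degree $k$ such that, for $p>0$, we have $P_k(-p)>0$ and*
$$|R_k(p-\tfrac12)|\ge|P_k(p)/P_k(-p)|.$$

*Proof.* The identity $R_k(0)=1$ follows from (2.6), and so does
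$$|R_{k+1}(w)|\le\frac{|\alpha_k-w|+1/2}{|\alpha_k+1/2+w|}\max\{|R_k(w)|,|R_{k-1}(w)|\}.\tag{2.7}$$
The fraction is at most $1$ for $w\ge0$, and at most $\frac{1+2|w|}{1-2|w|}$ for $|w|<\frac12$. This proves (a) and (b).

Put $P_k(p)=R_k(p-\frac12)\prod_{j<k}(\alpha_j+p)$. Then $P_0=1$, $P_1(p)=\alpha_0+1-p$, and
$$P_{k+1}(p)=(\alpha_k+\tfrac12-p)P_k(p)+\tfrac12(\alpha_{k-1}+p)P_{k-1}(p).$$
We claim that $P_k(-p)\ge(\alpha_{k-1}+p)P_{k-1}(-p)>0$ for $p>0$. This is clear for $k=1$. If it holds for $k$, then
$$P_{k+1}(-p)-(\alpha_k+p)P_k(-p)=\tfrac12\big[P_k(-p)+(\alpha_{k-1}-p)P_{k-1}(-p)\big]>0.$$
The claim follows by induction. Thus $P_k(-p)\ge\prod_{j<k}(\alpha_j+p)$, which gives (c). □

**Lemma 2.4.** *Let $A\in\mathcal A(\mu,L)$ and $V_k=E_k^2+\frac13\|g_k\|^2$. Then*
$$\|g_{k+1}\|\le\tfrac32\|d_k\|,\qquad V_{k+1}\le V_k-(\alpha_k-3)\|d_k\|^2.$$
*If $3<\inf\alpha_k\le\sup\alpha_k<\infty$, then $x_k\to x^*$ for all $x_0,y_0$.*

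*Proof.* The first inequality follows from $g_{k+1}=|x_k|-|x_{k+1}|+\frac12D_kd_k$. By (2.3) and (2.2),
$$E_{k+1}^2-E_k^2\le2F_k^Td_k+d_k^T(A+I)d_k\le g_k^Td_k-(\alpha_k-\tfrac32)\|d_k\|^2.$$
The second inequality follows because $g_k^Td_k\le\frac13\|g_k\|^2+\frac34\|d_k\|^2$ and $\frac13\|g_{k+1}\|^2\le\frac34\|d_k\|^2$. Under the condition on the shifts, $d_k\to0$ and $g_k\to0$. Hence $F_k\to0$ by (2.2), and $e_k\to0$ by (2.4). □

The first theorem gives a single problem on which every choice of shifts is slow.

**Theorem 2.1.** *Put $T=\max\{\tau,\frac1{40\delta}\}$ if $\delta\le\frac1{36}$, and $T=\tau$ otherwise. For each $k\ge1$ there are a diagonal $A\in\mathcal A(\mu,L)$, a vector $b$, and a start $x_0\ne x^*$, $y_0=|x_0|$, such that all sequences of positive shifts satisfy*
$$E_j\ge\tfrac12e^{-j/T}E_0,\qquad0\le j\le k.$$

*Proof.* We first find a probability measure $\nu$ on $[\delta,L-1]$, independent of the shifts, with
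$$\int\log|R_j|\,d\nu\ge-j/T\qquad\text{for all }j.\tag{2.8}$$

Suppose that $T=\tau$. Apply Lemma 2.2(b) with $\ell=\mu-\frac12$ to each zero of $P_j$ and add the inequalities. The integral of $\log|P_j(p)/P_j(-p)|$ is then at least $-j/\tau$. Since $\kappa\ell\le L-\frac12$, the substitution $w=p-\frac12$ and Lemma 2.3(c) give (2.8).

Suppose instead that $T=\frac1{40\delta}$ and $\delta\le\frac1{36}$. Let $\gamma=2+\sqrt3$ and consider
$$\phi(z)=R_j(w(z)),\qquad w(z)=\delta\Big(2-\frac{z+z^{-1}}2\Big),\qquad1\le|z|\le\gamma^2.$$
On this annulus $|w(z)|\le9\delta\le\frac14$. Thus $\phi$ is holomorphic, and Lemma 2.3(b) gives
$$\log|\phi|\le j\log\frac{1+18\delta}{1-18\delta}\le36\delta j\log3\le40\delta j.$$
Moreover, $\phi(\gamma)=R_j(0)=1$, and each boundary circle has harmonic measure $\frac12$ at $\gamma$. Let $\nu$ be the image under $w$ of twice the harmonic measure on the unit circle. It is supported in $[\delta,3\delta]\subset[\delta,L-1]$. Subharmonicity of $\log|\phi|$ gives $0\le\frac12\int\log|R_j|\,d\nu+20\delta j$, which is (2.8).

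Jensen's inequality now yields $\int R_j^2\,d\nu\ge e^{-2j/T}$. After division by $\alpha_k+\frac12+w$, the coefficients in (2.6) and their derivatives are bounded on $w\ge0$, uniformly in the shift. So the functions $R_j$, $j\le k$, arising from all shift sequences are equicontinuous there. A sufficiently fine discretization of $\nu$ therefore gives nodes $w_i\in[\delta,L-1]$ and weights $\omega_i>0$ of sum $1$ such that
$$\sum_{i=1}^n\omega_iR_j(w_i)^2\ge\tfrac14e^{-2j/T}$$
for all $j\le k$ and all shifts.

Take
$$A=\operatorname{diag}(1+w_i),\quad e_0=\big(\sqrt{\omega_i/w_i}\,\big)_{i=1}^n,\quad x^*=2e_0,\quad b=(A-I)x^*,\quad x_0=y_0=3e_0.$$
By Lemma 2.3(a), the vectors $x^*+R_j(A-I)e_0$ are positive, so they are the iterates of (2.1). On the positive orthant, $E_j^2=e_j^T(A-I)e_j=\sum_i\omega_iR_j(w_i)^2$. Since $E_0=1$, the theorem follows. □

To match this bound, fix $\theta>50$ and define a *$\theta$-cycle* as follows.

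1. Take $m=\lceil\tau\log(2\sqrt\theta)\rceil$ steps with the decreasing Zolotarev shifts for $\ell=\max\{\mu,\theta\}$.
2. If $\mu<\theta$, take $m'=\lceil\theta^2+3\theta/\delta\rceil$ further steps with shift $6$. Otherwise put $m'=0$.

**Theorem 2.2.** *For every $A\in\mathcal A(\mu,L)$ and all $b,x_0,y_0$, a $\theta$-cycle of length $J=m+m'$ satisfies*
$$V_J\le\frac{50}\theta V_0.$$

*Proof.* The shifts are nonincreasing and at least $6$. By Lemma 2.4, $V_k$ is nonincreasing and
$$\sum_{k<J}\alpha_k\|d_k\|^2\le2V_0,\qquad\|g_k\|^2\le3V_0.\tag{2.9}$$
Let $\Pi$ be the spectral projector of $A$ for the eigenvalues in $[\theta,\infty)$, and define the seminorms
$$\|u\|_+^2=u^TA^{-1}\Pi u,\qquad\|u\|_-^2=u^T(A-I)^{-1}(I-\Pi)u.$$

*Large eigenvalues.* Put $r_k=F_k-g_k=Ax_k-y_k-b$ and $v_k=y_{k+1}-y_k=\frac12D_kd_k-g_k$. We have $r_{k+1}+r_k=-\alpha_kd_k$ and $r_{k+1}-r_k=Ad_k-v_k$. Eliminating $d_k$ gives
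$$r_{k+1}=C_kr_k-\alpha_k(\alpha_kI+A)^{-1}v_k,\qquad C_k=(\alpha_kI+A)^{-1}(\alpha_kI-A).$$
The vectors $\tilde r_k=r_k-C_{k-1}\cdots C_0r_0$ satisfy the same recurrence, with $\tilde r_0=0$.

Since $\alpha_0>50$, (2.9) gives $\|v_0\|\le(\frac1{10}+\sqrt3)\sqrt{V_0}$. Hence $\|\tilde r_1\|_+^2\le3.4V_0/\theta$. For the later steps we use the scalar inequality
$$\Big(\frac{\alpha-a}{\alpha+a}u-\frac\alpha{\alpha+a}v\Big)^2\le u^2+\frac\alpha{4a}v^2\qquad(\alpha,a>0).$$
It follows from Cauchy–Schwarz and $(\alpha-a)^2+4\alpha a=(\alpha+a)^2$. In an eigenbasis of $A$, it gives
$$\|\tilde r_{k+1}\|_+^2\le\|\tilde r_k\|_+^2+\frac{\alpha_k}{4\theta^2}\|v_k\|^2.$$
For $k\ge1$, Lemma 2.4 gives $\|v_k\|^2\le\|d_k\|^2+3\|d_{k-1}\|^2$. As $\alpha_k\le\alpha_{k-1}$, (2.9) implies $\sum_{1\le k<J}\alpha_k\|v_k\|^2\le8V_0$. Therefore
$$\|\tilde r_k\|_+^2\le\frac{3.4V_0}\theta+\frac{2V_0}{\theta^2}\le\frac{4V_0}\theta,\qquad k\le J.$$
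This bound is independent of the length of the cycle and of the number of sign changes.

Every eigenvalue $a\ge\theta$ lies in $[\ell,\kappa\ell]$. By Lemma 2.2(a), for $m\le k\le J$ the product $C_{k-1}\cdots C_0$ has norm at most $\theta^{-1/2}$ on the range of $\Pi$. By (2.4) and (2.9),
$$\|r_0\|_+\le\big(\sqrt{1+1/\theta}+\sqrt{3/\theta}\big)\sqrt{V_0}\le2\sqrt{V_0}.$$
Since $F_k=C_{k-1}\cdots C_0r_0+\tilde r_k+g_k$, we get $\|F_k\|_+\le(4+\sqrt3)\sqrt{V_0/\theta}$. Using (2.4) and $\theta/(\theta-1)<50/49$, we conclude that
$$V_k\le\frac{37V_0}\theta+\|F_k\|_-^2+\tfrac34\|d_{k-1}\|^2,\qquad m\le k\le J.\tag{2.10}$$
If $\mu\ge\theta$, then $\Pi=I$ and $\|d_{m-1}\|^2\le2V_0/\theta$, so the theorem follows.

*Small eigenvalues.* Let $\mu<\theta$ and $\Gamma=\theta+13+49/\delta$. For $\mu\le a<\theta$ we have $(a+6)^2/(a-1)\le\Gamma$ and $1/(a-1)\le\Gamma/49$. For $m\le k<J$, equation (2.2) reads $2F_k=g_k+\frac12D_kd_k-(6I+A)d_k$. Hence
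$$\|F_k\|_-\le\frac{\sqrt\Gamma}{28}\big(15\|d_k\|+3\|d_{k-1}\|\big).$$
The last two terms of (2.10) thus total at most $\frac12\Gamma(\|d_k\|^2+\|d_{k-1}\|^2)$. By (2.9), the sum of this quantity over $m\le k<J$ is at most $\Gamma V_0/3$. Since $m'\ge\theta\Gamma/18$, it is at most $6V_0/\theta$ for some such $k$. Then $V_J\le V_k\le43V_0/\theta$. □

Let $N(\varepsilon)$ be the least $k$ such that one sequence of positive shifts guarantees $\min_{j\le k}E_j\le\varepsilon E_0$ for all $A\in\mathcal A(\mu,L)$, $b$ and $x_0$, with $y_0=|x_0|$. Define $N^*(\varepsilon)$ in the same way, but allow the shifts to depend on $A$, $b$ and $x_0$. Thus $N^*$ covers every adaptive rule.

**Theorem 2.3.** *There are absolute constants $c_1,c_2>0$ such that, for $\mu>1$, $\kappa\ge2$ and $0<\varepsilon\le\frac14$,*
$$c_1\Big(\log\kappa+\frac1{\mu-1}\Big)\log\frac1\varepsilon\le N^*(\varepsilon)\le N(\varepsilon)\le c_2\Big(\log\kappa+\frac1{\mu-1}\Big)\log\frac1\varepsilon.$$
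*If $\varepsilon\to0$ and $(\mu-1)\log\kappa\to\infty$, then*
$$N^*(\varepsilon)\sim N(\varepsilon)\sim\tau\log\frac1\varepsilon.$$
*In particular, for fixed $\mu$, both are asymptotic to $\frac2{\pi^2}\log\kappa\,\log\frac1\varepsilon$ as $\kappa\to\infty$ and $\varepsilon\to0$.*

*Proof.* Here $V_0=E_0^2$. Theorem 2.1 and repeated use of Theorem 2.2 give
$$T\log\frac1{2\varepsilon}\le N^*(\varepsilon)\le N(\varepsilon)\le(m+m')\Big\lceil\frac{2\log(1/\varepsilon)}{\log(\theta/50)}\Big\rceil.\tag{2.11}$$
By (2.5) and $\kappa\ge2$, the number $T$ is comparable to $\log\kappa+1/\delta$. Taking $\theta=100$ proves the first assertion.

For the second, fix $\theta$. Either $m'=0$, or $\delta<\theta$ and $m'\le(\theta^3+4\theta)/\delta$. Since $\delta\tau\to\infty$, it follows that $m'/\tau\to0$. Also $m\le\frac\tau2\log(4\theta)+1$ and $\tau>\frac18$. Thus
$$\limsup\frac{N(\varepsilon)}{\tau\log(1/\varepsilon)}\le\frac{\log(4\theta)+16}{\log(\theta/50)}.$$
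The right side tends to $1$ as $\theta\to\infty$. The matching lower limit follows from (2.11) and $T\ge\tau$. The last assertion follows from (2.5). □

We compare Theorem 2.3 with a constant shift. For $A=p+\frac12>1$ and $D=1$, the eigenvalues of $M_\alpha$ are the zeros of $(\alpha+p)z^2-(\alpha+\frac12-p)z-\frac12$. This polynomial is positive at $\pm1$ and negative at $\frac{\alpha-p}{\alpha+p}$, so $\rho(M_\alpha)>\frac{|\alpha-p|}{\alpha+p}$. For $A=\operatorname{diag}(\mu,L)$ and $D=I$, it follows that
$$\rho(M_\alpha)>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\qquad\text{for all }\alpha>0.$$
For fixed $\mu$, variable shifts therefore reduce the dependence on $\kappa$ from at least $\sqrt\kappa$ to $\log\kappa$, and no further. The SOR-like method with parameter $1$ is the Picard method, which contracts the Euclidean error by $1/\mu$ for every $L$. No choice of shifts gives the special SS method this independence of $L$.

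Our cycles avoid small shifts. The next theorem shows that some restriction is necessary, and gives the exact extent of Lemma 2.1 for two alternating shifts. Its proof extends the Rayleigh quotient argument of [11].

**Theorem 2.4.** *Let $\alpha,\beta>0$ and $\mu>1$. Then $\rho(M_\beta M_\alpha)<1$ for all symmetric $A\succeq\mu I$ and all sign matrices $D$ (the same in both factors) if and only if*
$$(2\alpha-1)(2\beta-1)+(2\mu+1)^2>0.\tag{2.12}$$
*If (2.12) fails, then (2.1) with the shifts $\alpha,\beta,\alpha,\beta,\dots$ has a $4$-cycle for some scalar AVE with $A\ge\mu$.*

*Proof.* If (2.12) fails, choose $a\ge\mu$ with $(2\alpha-1)(2\beta-1)+(2a+1)^2=0$. Take $A=a$ and $D=-1$. A sequence with $x_{k+2}=-x_k$ and $y_k=-(x_k+x_{k-1})/2$ solves the homogeneous iteration exactly when
$$(\alpha+a)x_1=(\alpha-a-1)x_0,\qquad-(\beta+a)x_0=(\beta-a-1)x_1.$$
This system is singular by the choice of $a$, so $-1$ is an eigenvalue of $M_\beta M_\alpha$. Adding a small nonzero solution to $(x^*,|x^*|)=(-1,1)$ gives a $4$-cycle for $ax-|x|=-a-1$.

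Now assume (2.12). With $s=(\alpha+\beta)/2$ and $h=(\alpha-\beta)/2$, our assumptions are
$$h^2<s^2,\qquad h^2<(s-\tfrac12)^2+(\mu+\tfrac12)^2.\tag{2.13}$$
They persist as $h$ shrinks to $0$, where Lemma 2.1 applies. By continuity, it suffices to exclude an eigenvalue $z^2$ of $M_\beta M_\alpha$ with $|z|=1$.

Such an eigenvalue gives a nonzero solution $(x_k,y_k)=z^k(u,u')+(-z)^k(v,v')$ of the homogeneous iteration with $\alpha_k=s+(-1)^kh$. Comparing coefficients gives $u'=\frac{z+1}{2z}Du$, $v'=\frac{z-1}{2z}Dv$ and
$$\begin{aligned}s(z-1)u+(z+1)(Au-u'-hv)&=0,\\ s(z+1)v+(z-1)(Av-v'-hu)&=0.\end{aligned}$$
If $z=\pm1$, these equations force $u=v=0$, because $A-D\succ0$. Otherwise write $\frac{z-1}{z+1}=it$ with $t$ real. Replacing $z$ by $-z$ if needed, we may assume $t^2\ge1$. With $c=1/(1+t^2)\le\frac12$, the equations become
$$\begin{aligned}\big[A-cD+it(sI+cD)\big]u&=hv,\\ \big[A-(1-c)D-\tfrac it(sI+(1-c)D)\big]v&=hu.\end{aligned}$$
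Both matrices have positive definite Hermitian part, so $u$ and $v$ are both nonzero. The two Rayleigh quotients have the form
$$(p_1-q_1)+it(s+q_1),\qquad(p_2-q_2)-\tfrac it(s+q_2),$$
where $p_1,p_2\ge\mu$, $|q_1|\le c$ and $|q_2|\le1-c$. Their product equals $h^2|u^*v|^2/(\|u\|^2\|v\|^2)\in[0,h^2]$. Taking real and imaginary parts gives
$$W:=(p_1-q_1)(p_2-q_2)+(s+q_1)(s+q_2)\le h^2,\tag{2.14}$$
$$t^2(s+q_1)(p_2-q_2)=(s+q_2)(p_1-q_1).\tag{2.15}$$
Also $W\ge W_0:=\mu^2+s^2+(s-\mu)(q_1+q_2)+2q_1q_2$. There are three cases.

- Let $s\le\mu+1$. Then $|s-\mu|\le\mu$. Since $|q_1|+|q_2|\le1$, considering the sign of $q_1q_2$ shows that $\mu|q_1+q_2|-2q_1q_2\le\mu$. Hence $W_0\ge s^2+\mu^2-\mu>s^2$.
- Let $s>\mu+1$ and $q_2\ge-\frac12$. On $q_1,q_2\ge-\frac12$, the function $W_0$ increases in each variable. Hence $W_0\ge(s-\frac12)^2+(\mu+\frac12)^2$.
- Let $s>\mu+1$ and $q_2<-\frac12$. Then $s+q_1>s+q_2>0$, so (2.15) gives $p_1-q_1\ge t^2(p_2-q_2)$. Since $t^2-1=(1-2c)/c\ge(\frac12-c)^2$, we obtain
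$$W\ge t^2(\mu+\tfrac12)^2+(s-c)(s-1+c)\ge(\mu+\tfrac12)^2+(s-\tfrac12)^2.$$

In each case, (2.13) contradicts (2.14). □

We finally consider nonsymmetric positive definite matrices. For the following class, variable shifts gain at most a constant factor in the worst case.

**Theorem 2.5.** *Let $\mu\ge2$ and $\kappa=L/\mu\ge5$. Consider real matrices with $A+A^T\succeq2\mu I$ and $\|A\|\le L$, and starts with $y_0=|x_0|$.*

(a) *For each $k$ there is such a problem with $n=2$ and $e_0\neq0$ for which all sequences of positive shifts satisfy $\|e_j\|\ge e^{-3j/\kappa}\|e_0\|$ for $j\le k$.*

(b) *For every such problem, the constant shift $\alpha=8L$ gives $\|e_k\|\le2e^{-k/(96\kappa)}\|e_0\|$ for all $k$.*

*Proof.* (a) Take
$$A=\begin{bmatrix}\mu&-t\\t&\mu\end{bmatrix},\quad t=\mu\sqrt{\kappa^2-1},\quad x^*=2^{k+1}\begin{bmatrix}1\\1\end{bmatrix},\quad b=(A-I)x^*,\quad\|e_0\|=1.$$
Under the identification $\mathbb R^2=\mathbb C$, the matrix $A-I$ is multiplication by $w=\delta+it$. By (2.7), $|R_j(w)|\le2^j$. So the iterates are positive up to step $k$, and $\|e_j\|=|R_j(w)|$. The ratios $\varrho_j=R_j(w)/R_{j-1}(w)$ satisfy
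$$\varrho_0=1,\qquad\varrho_{j+1}=\frac{\alpha_j-w+1/(2\varrho_j)}{\alpha_j+1/2+w}.$$
We have $|\alpha_j-w|=|\alpha_j-\bar w|\ge|\alpha_j+\frac12+w|-(2\mu-\frac32)$. Thus $|\varrho_j|\ge\frac12$ implies
$$|\varrho_{j+1}|\ge1-2\mu/t\ge e^{-3/\kappa}>\tfrac12.$$
Induction proves (a).

(b) Put $u=(e_k+e_{k+1})/2$, $U=\|u\|$ and $\eta_k=\big\|y_k-|x^*|\big\|$. The first row of (2.1) is
$$\alpha d_k+2Au=(y_{k+1}-|x^*|)+(y_k-|x^*|).\tag{2.16}$$
Hence $\|d_k\|\le\frac14U+(\eta_{k+1}+\eta_k)/\alpha$. By (2.2), $\eta_{k+1}\le U+\|d_k\|$. Since $\alpha\ge80$, these inequalities give
$$\|d_k\|\le\tfrac13U+\tfrac2\alpha\eta_k,\qquad\eta_{k+1}\le\tfrac43U+\tfrac1{40}\eta_k,\qquad\|e_k\|\le\tfrac76U+\tfrac1\alpha\eta_k.$$
Let $H_k=\alpha\|e_k\|^2+\eta_k^2$. Taking the inner product of (2.16) with $2u$ yields
$$\begin{aligned}H_{k+1}-H_k&\le-4\mu U^2+2U(\eta_{k+1}+\eta_k)+\eta_{k+1}^2-\eta_k^2\\&\le(7-4\mu)U^2-\tfrac12\eta_k^2\le-\tfrac12(\mu U^2+\eta_k^2).\end{aligned}$$
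Moreover, $H_k\le3\alpha U^2+2\eta_k^2\le24\kappa(\mu U^2+\eta_k^2)$. Therefore $H_{k+1}\le(1-\frac1{48\kappa})H_k$. Since $H_0\le(\alpha+1)\|e_0\|^2$, part (b) follows. □

## 3. Examples

The following two examples are computed directly from the formulas above.

**Example 1.** Consider $2x-|x|=-36$, whose solution is $x^*=-12$. The shifts $\alpha=1/4$ and $\beta=51/2$ make the left side of (2.12) vanish for $\mu=2$. Each shift alone gives spectral radius less than one. When they alternate, (2.1) produces the cycle in Table 1, although the sign of $x_k$ never changes.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\alpha_k$ | 1/4 | 51/2 | 1/4 | 51/2 | 1/4 |
| $x_k$ | −3 | −23 | −21 | −1 | −3 |
| $y_k$ | 2 | 13 | 22 | 11 | 2 |

**Table 1.** An exact cycle for Example 1.

**Example 2.** Take the problems of Theorem 2.1 with $\mu=2$ and $k=100$, and let $\varepsilon=10^{-6}$. By (2.5), every choice of shifts needs at least $\frac2{\pi^2}\log\kappa\,\log(5\cdot10^5)$ steps. On the same problems the Picard method satisfies $e_{j+1}=A^{-1}e_j$, so $E_j\le2^{-j}E_0$. Table 2 lists the resulting bounds.

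| $\kappa$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Special SS with any shifts, at least | 13 | 25 | 37 | 49 |
| Picard, at most | 20 | 20 | 20 | 20 |

**Table 2.** Bounds on the iteration counts for Example 2.

## 4. Conclusions

For symmetric matrices with spectrum in $[\mu,L]$, where $\mu>1$ and $\kappa\ge2$, we have found the worst-case iteration count of the special SS method with optimal variable shifts up to absolute constants. When $(\mu-1)\log\kappa\to\infty$ and $\varepsilon\to0$, its leading term is exactly that of the linear Zolotarev problem. Without symmetry, for $\mu\ge2$ and $\kappa\ge5$, the count is linear in $\kappa$.

The constants in the $\theta$-cycle are large, and we do not propose it as a tuned practical rule. The leading constant remains open when $(\mu-1)\log\kappa$ stays bounded. So does the infimum of the numbers $c$ for which every bounded sequence of shifts $\alpha_k\ge c$ gives global convergence for all symmetric $A\succ I$. By Lemma 2.4 and Theorem 2.4, it lies in $[\frac12,3]$.
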